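# Hidden-State Privacy for Early Stopping and Checkpoint Selection

Claude

*Autonomous unpublished manuscript*

## Abstract

On strongly convex problems, and on convex problems with a bounded domain, the last iterate of noisy gradient descent has a privacy loss that stays bounded however long training lasts. Yet models are routinely chosen by early stopping or by keeping the best checkpoint. For such outputs the available guarantee is composition, which grows as the square root of the run length. We show that amplification by iteration survives this adaptivity.

For a strictly contractive run of $B$ relaxation times, whose last iterate has limiting Gaussian privacy parameter of order $\mu$, every score-based selection rule satisfies $\varepsilon=O(\mu\log^{3/2}(B/\delta))$, in any dimension. A threshold stopping rule on a one-dimensional quadratic shows that the exponent $3/2$ is optimal. Inspecting a secret random fraction of the run lowers the exponent to $1/2$. We also obtain polylogarithmic bounds for convex losses on bounded domains and for step sizes that change at a few data-dependent times. The proofs treat an individual's contribution to each stretch of training as a deletion request, which the rest of the run serves.

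## 1 Introduction

Differential privacy (DP) for iterative training is usually accounted by composition, which charges for every iterate as if it were published. When the updates are contractive and only the last iterate is released, *privacy amplification by iteration* (Feldman et al., 2018) does much better: the privacy loss converges as the number of steps grows (Chourasia et al., 2021; Ye and Shokri, 2022; Altschuler and Talwar, 2022; Bok et al., 2024).

These *hidden-state* guarantees require the released index to be chosen without looking at the run. In practice, one stops when the validation loss stalls, keeps the best checkpoint, or lowers the step size on a plateau. Altschuler and Talwar (2022) list adaptivity among their open problems, in the form of adaptive step sizes, the obstacle being that hidden iterates influence later decisions. We study the most basic such decision: *does amplification by iteration survive when the trajectory determines which iterate is released?* To our knowledge, nothing better than composition was known, even for a strongly convex run stopped when a public validation loss first falls below a threshold.

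There are two difficulties. The first is that the output depends on every iterate, since stopping at time $k$ reveals that no earlier iterate qualified. The second is that the candidates come from a single Markov chain, whereas private selection theorems require fresh randomness for each candidate.

One of our lemmas is a form of the per-instance unlearning certificate of Benarroch, Atif and Cappé (2026). They follow the sensitivity of one data point step by step, discount it by the contraction, and show that later noisy steps erase what remains. We apply this certificate inside ordinary training. We cut the run into blocks and ask what changes if an individual's weight is altered in one block only. The following blocks unlearn the alteration, so it can reach the output only through nearby checkpoints. The remaining work is to show that, even conditionally on a rare output, few blocks are near a checkpoint that matters.

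We obtain two guarantees. An unmodified selection rule costs $O(\mu\log^{3/2}(B/\delta))$, where composition gives $\mu\sqrt{B\log(1/\delta)}$. A rule that inspects a secret random subset of the blocks costs $O(\mu\sqrt{\log(B/\delta)}+\mu^2)$. For $\delta\le 1/B$, this is the order of the cost of the last iterate alone. Both guarantees are stated in terms of the individual's own sensitivities. The first also answers the step-size question for schedules that change a limited number of times.

Section 5 gives lower bounds. The appendices contain the proofs.

## 2 Related Work

**Hidden-state accounting.** For full-batch training on strongly convex losses, the shifted interpolation method of Bok et al. (2024) gives the exact last-iterate guarantee in Gaussian DP (GDP; Dong et al., 2022). Feldman et al. (2018) and Asoodeh et al. (2020) stop at a uniformly random time, and Yin et al. (2026) pick at random among the checkpoints of one run. In these works the index is independent of the trajectory. Here it is a function of the trajectory.

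**Private selection.** Liu and Talwar (2019), Papernot and Steinke (2022) and Cohen et al. (2023) release the best of a random number of private runs at a constant-factor cost. Their theorems do not apply to hidden checkpoints of a single run. The mechanism of Section 4.3, which discards candidates at a secret random rate, is adapted from Cohen et al. (2023). Our contribution there is its analysis for dependent candidates.

**Individual privacy and unlearning.** Privacy filters (Rogers et al., 2016; Feldman and Zrnic, 2021) allow adaptive stopping but charge for all iterates. Benarroch et al. (2026) combine per-instance DP (Wang, 2019) with shifted interpolation. We use their learn-then-unlearn bound (Lemma A.2) and their virtual mechanism (Corollary 4.4). They recommend choosing the training horizon by early stopping, while their theorems concern a fixed horizon.

## 3 Selection from a Hidden Trajectory

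### 3.1 Problem Setting

Fix a dataset $D$ and an individual $i$, and let $D^{-i}$ be the dataset without $i$. From a common deterministic $\theta_0\in\mathbb R^d$, training runs for $T$ steps:

$$
\theta_{k+1}=\phi_k(\theta_k)+\tau\xi_k\quad\text{on }D,
\qquad
\theta_{k+1}=\phi'_k(\theta_k)+\tau\xi_k\quad\text{on }D^{-i},
\tag{1}
$$

where $\tau>0$ and the $\xi_k\sim\mathcal N(0,I)$ are independent.

Langevin training has $\phi_k=\mathrm{id}-\eta\nabla f_D$ and $\tau=\sqrt{2\eta}\,\sigma$. With a projection $\Pi$, take $\phi_k=(\mathrm{id}-\eta\nabla f_D)\circ\Pi$, the model being $\Pi(\theta_k)$. The maps may vary with $k$, so any fixed mini-batch schedule is allowed.

A mechanism is *$(\varepsilon,\delta)$-private for $(D,i)$* if its output laws $P,Q$ on the two datasets satisfy $P(S)\le e^\varepsilon Q(S)+\delta$ and $Q(S)\le e^\varepsilon P(S)+\delta$ for all measurable $S$. If this holds for all $(D,i)$, the mechanism is $(\varepsilon,\delta)$-DP.

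### 3.2 Defining Selection Rules

**Definition 3.1 (Selection rule).** Fix a window length $w\ge1$. The *checkpoint* at time $k\in\{1,\dots,T\}$ is
$$C_k=(k,\theta_{\max(k-w,0)},\dots,\theta_k).$$
A *score* is a measurable function $h$ from checkpoints to $[-\infty,\infty)$, the same for both datasets. One checkpoint *beats* another if it has a higher score, or the same score and an earlier time. The rule $\mathrm{Sel}_h$ releases the checkpoint that beats all others.

The score needs no regularity. It may use public validation data and, by conditioning, an independent random seed. The definition covers the following rules.

- **Best checkpoint.** Let $h$ be minus the validation loss of $\theta_k$, or of an average over the window.
- **First alarm.** To stop the first time that $C_k\in A$, set $h=-k$ if $C_k\in A$ or $k=T$, and $h=-\infty$ otherwise.
- **Patience $r\le w$.** Stop when the best validation loss has not improved for $r$ steps. This is the first alarm for the event that $\theta_{k-r}$ is at least as good as the next $r$ iterates. Indeed, at the first such alarm, each earlier iterate starts a chain of strict improvements that ends in $[k-r,k]$, so $\theta_{k-r}$ is the best so far.

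We take $T=Bw$. This loses nothing, since a run can be padded with constant maps whose iterates have score $-\infty$. *Block* $K\in\{1,\dots,B\}$ consists of the steps $(K-1)w\le k<Kw$ and of the checkpoints $C_{k+1}$ that they produce. We write $Y_K$ for the best checkpoint of block $K$.

## 4 Privacy Accounting under Selection

Fix $\delta\in(0,1/2]$ and any $N\ge B$, and put
$$\Lambda:=\log(2N/\delta)\ge\log4 .$$
The window must be long enough for the dynamics to relax.

**Assumption 4.1.** One of the following holds for all the maps $\phi_k,\phi_k'$.

(a) They are $c$-Lipschitz, with $c^w\le1/4$.

(b) They are $1$-Lipschitz, each has a range of diameter at most $\Gamma>0$, and $w\ge\lceil9\Lambda\rceil\lceil\Gamma^2/\tau^2\rceil$.

For $L$-smooth objectives and $\eta\le1/L$, case (a) covers $\lambda$-strong convexity, with $c=1-\eta\lambda$. Case (b) covers convex objectives on a convex domain of diameter $\Gamma$.

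### 4.1 Per-Instance Block Sensitivity

Let $b_k=\phi_k-\phi_k'$, and suppose that $\|b_k(\theta)\|\le s_k$ for all $\theta$. The numbers $s_k$ may depend on $(D,i)$. The individual enters our bounds only through

$$
\mu:=\frac1\tau\max_{K\le B}\Bigl(\sum_{(K-1)w\le k<Kw}s_k^2\Bigr)^{1/2}.
\tag{2}
$$

For comparison, take $s_k=s$, $c<1$ and $w=\lceil\log4/(1-c)\rceil$. As $T\to\infty$, the worst-case GDP parameter of the last iterate tends to
$$\mu_\infty=\frac s\tau\sqrt{\frac{1+c}{1-c}}$$
(Bok et al., 2024). Since $w\le2.4/(1-c)$, we have $\mu\le1.6\,\mu_\infty$. Composition gives the parameter $\mu\sqrt B$.

### 4.2 Arbitrary Selection Rules

**Theorem 4.2 (Privacy of early stopping and checkpoint selection).** *Let Assumption 4.1 hold, and suppose that*
$$\varepsilon:=400\,\mu\,\Lambda^{3/2}\le\Lambda .$$
*Then $\mathrm{Sel}_h$ is $(\varepsilon,\delta)$-private for $(D,i)$, for every score $h$.*

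Neither the training nor the selection rule is modified, and the selected time is released along with the model. In case (b), with $s_k=s$, the shortest admissible window gives
$$\varepsilon=O\Bigl(\frac s\tau\Bigl(1+\frac\Gamma\tau\Bigr)\log^2\frac T\delta\Bigr).$$

### 4.3 Thinned Selection

The *thinned rule* draws a secret $p$ uniformly from $[0,1/4]$, and secretly marks each block independently with probability $p$. It releases the best checkpoint of the marked blocks, or $\bot$ if no block is marked.

**Theorem 4.3 (Privacy of thinned selection).** *Under Assumption 4.1(a), for every score $h$ and every value of $\mu$, the thinned rule is $(\varepsilon,\delta)$-private for $(D,i)$ with*
$$\varepsilon=22\,\mu\sqrt{2\log(eB/\delta)}+242\,\mu^2 .$$

Thinning has a small effect on the rank of the output. Given the trajectory, the rule misses all of the $m$ best blocks with probability $\mathbb E(1-p)^m\le4/(m+1)$, whatever the value of $B\ge m$.

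### 4.4 Unbounded Gradients and Adaptive Step Sizes

For strongly convex training, the sensitivities need only be controlled along the trajectory.

**Corollary 4.4 (High-probability sensitivities).** *Consider unprojected gradient steps on $f_D=f_{D^{-i}}+\ell_i$. Let $f_{D^{-i}}$ be $\lambda$-strongly convex and $L$-smooth, let $\ell_i$ be convex and $\beta$-smooth, and assume $\eta\le1/(L+\beta)$ and $(1-\eta\lambda)^w\le1/4$. Suppose only that, with probability at least $1-\delta_{\rm s}>0$, the run on $D$ satisfies $\eta\|\nabla\ell_i(\theta_k)\|\le s_k$ for all $k<T$. Then Theorems 4.2 and 4.3 hold with the guarantee $(\varepsilon,\delta+e^\varepsilon\delta_{\rm s})$.*

For ridge regression, Benarroch et al. (2026) compute such numbers $s_k$ explicitly.

Next, consider training in $m$ phases. Each phase starts from $\theta_0$ or from a released iterate, uses fresh noise, and releases the output of a selection rule. Its step size, noise level, window and score may depend on everything released earlier.

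**Corollary 4.5 (Adaptive schedules).** *Suppose that, for every history, each phase satisfies Assumption 4.1, has at most $N$ blocks, and has block sensitivity at most $\mu$. If $\varepsilon=400\mu\Lambda^{3/2}\le1$, then the $m$ released checkpoints are jointly*
$$\Bigl(\varepsilon\sqrt{2m\log(1/\delta)}+2m\varepsilon^2,\ (m+1)\delta\Bigr)\text{-private for }(D,i).$$

With first-alarm rules, the phases form one uninterrupted run whose step size changes at times chosen by the hidden iterates, for instance on a plateau. For $\lambda$-strongly convex Langevin training with $\|\nabla\ell_i\|\le L_0$, the window of Section 4.1 gives $\mu^2\le1.2L_0^2/(\lambda\sigma^2)$ for every $\eta\le1/L$. The guarantee then depends on the number of changes and, logarithmically, on the run length. It does not depend on the step sizes chosen.

## 5 Sharpness

Take $d=1$, $\theta_0=0$, $\phi'_k(\theta)=c\theta$ and $\phi_k(\theta)=c\theta+s$, with $s=\mu\tau/\sqrt w$. This is gradient descent on a quadratic to which the individual adds a linear loss.

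**Proposition 5.1 (Lower bounds).** *There is a universal $B_0$ such that the following holds for all $B\ge B_0$ and $w\ge1$, with $c=4^{-1/w}$.*

*(i) If $B^{-1/4}\le\mu\le(\log B)^{-1/2}$, some first-alarm rule that reads only $(k,\theta_k)$ is $(\varepsilon,1/B)$-private only if $\varepsilon\ge\frac14\mu(\log B)^{3/2}$.*

*(ii) If $\mu\le1$ and $\delta\le1/4$, then for some score the thinned rule is $(\varepsilon,\delta)$-private only if $\varepsilon\ge\frac12\mu\sqrt{\log B}-3$.*

*(iii) Both bounds also hold with $c=0$, for rules that read the average over the window.*

By (i) and Theorem 4.2, the worst-case cost of early stopping at $\delta=1/B$ is $\Theta(\mu\log^{3/2}B)$ wherever both apply. By (ii), the dependence on $B$ in Theorem 4.3 is real. In (iii), a single iterate has GDP parameter $s/\tau=\mu/\sqrt w$. A rule that looks back $w$ steps can therefore lose the full factor $\sqrt w$ contained in (2), and some limit on the window is necessary.

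## 6 Conclusion

Early stopping and checkpoint selection preserve amplification by iteration up to logarithmic factors, and in the strictly contractive case the power of the logarithm is optimal. Our constants are not optimized, so the improvement over composition concerns long runs. We do not claim that the bound for bounded domains is sharp.

Two extensions are not covered. The analysis treats the batch schedule as fixed, and so gains nothing from amplification by sampling. It also excludes methods such as AdaGrad, whose step size changes at every iteration through a statistic of the whole past.

## A Unlearning a Single Block

### A.1 Setting and Notation

For $t\in[0,1]$, let $P_t$ be the law of the run with maps $\phi^t_k=\phi'_k+tb_k$, in which the individual has weight $t$. These maps are convex combinations of $\phi_k$ and $\phi_k'$, so they satisfy Assumption 4.1. In case (a), we enlarge $c$ so that $c^w=1/4$. Unless indicated otherwise, probabilities and expectations refer to $P_t$ for one fixed $t$.

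Let $\mathcal F_K=\sigma(\theta_0,\dots,\theta_{Kw})$. The checkpoint $Y_J$ is a function of the iterates $\theta_k$ with $(J-2)w<k\le Jw$. Under $P_t$, the vectors $\xi_k=(\theta_{k+1}-\phi_k^t(\theta_k))/\tau$ are independent standard Gaussians. Define
$$W_K=\frac1\tau\sum_{(K-1)w\le k<Kw}\langle b_k(\theta_k),\xi_k\rangle,\qquad W_H=\sum_{K\in H}W_K$$
for a block $K$ and a set of blocks $H$. Then $\mathbb E[W_K\mid\mathcal F_{K-1}]=0$ and $\mathbb EW_K^2\le\mu^2$.

Changing the weight from $t$ to $t+u$ in the blocks of $H$ multiplies the density of the path by $\exp(uW_H-u^2V_H/2)$. Here $V_H$ is the sum of $\|b_k(\theta_k)\|^2/\tau^2$ over these blocks, so $0\le V_H\le|H|\mu^2$. This factor has mean one, hence

$$\mathbb Ee^{uW_H}\le e^{u^2|H|\mu^2/2}\qquad(u\in\mathbb R).\tag{3}$$

For bounded $G$, the expectation of $G$ therefore has derivative $\mathbb E[GW_H]$ at $u=0$, with (3) justifying differentiation under the integral. In particular,

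$$\frac{d}{dt}\mathbb E_tG=\sum_{K=1}^B\mathbb E_t[GW_K].\tag{4}$$

Let $\psi(x)=x\sqrt{2\log(e/x)}$, with $\psi(0)=0$. This function is increasing and concave on $[0,1]$. Let $\Phi$ be the standard normal distribution function.

**Lemma A.1.** *Suppose that $\mathbb Ee^{uX}\le e^{u^2v/2}$ for all real $u$, and let $G\in[0,1]$ have mean $x$. Then*
$$|\mathbb E[GX]|\le x\sqrt{2v\log(1/x)}\le\sqrt v\,\psi(x).$$

*Proof.* We may assume $x>0$. Jensen's inequality under the density $G/x$ gives
$$u\,\mathbb E[GX]/x\le\log\bigl(\mathbb E[Ge^{uX}]/x\bigr)\le u^2v/2+\log(1/x).$$
Optimize over $u$. ∎

### A.2 The Learn-then-Unlearn Bound

The next lemma is the certificate of Benarroch et al. (2026, Appendices B and C), which builds on Bok et al. (2024), in the form that we need. Only the unperturbed maps have to be Lipschitz.

**Lemma A.2.** *Let the maps $\chi_k$ be $c$-Lipschitz, with $0<c\le1$. From deterministic starting points, let*
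$$X_{k+1}=\chi_k(X_k)+e_k(X_k)+\tau\xi_k,\qquad X'_{k+1}=\chi_k(X'_k)+\tau\xi_k,$$
*where $e_k=0$ for $k\ge l$. Put $z=\|X_0-X_0'\|+\sum_{k<l}\sup\|e_k\|$. For $n\ge1$, let $S_n=\sum_{j<n}c^{2j}$. Then every measurable $G$ with values in $[0,1]$ satisfies*
$$\Phi\bigl(\Phi^{-1}(x)-\gamma\bigr)\le\mathbb EG(X_{l+n})\le\Phi\bigl(\Phi^{-1}(x)+\gamma\bigr),$$
*where $x=\mathbb EG(X'_{l+n})$ and $\gamma=zc^n/(\tau\sqrt{S_n})$.*

*Proof.* Set $Z_k=X'_k$ for $k\le l$, so that $\|X_l-Z_l\|\le z$, and set $v_k=0$ for $k<l$. For $0\le j<n$ and $k=l+j$, let $a_j=zc^{2n-1-j}/S_n$. Let $v_k$ be the vector $\chi_k(X_k)-\chi_k(Z_k)$ clipped to norm $a_j$, and put
$$Z_{k+1}=\chi_k(Z_k)+v_k+\tau\xi_k .$$

Define $z_0=z$ and $z_{j+1}=cz_j-a_j$. Then $c^{n-j}z_j=\sum_{j\le r<n}c^{n-1-r}a_r$, so $z_j\ge0$ and $z_n=0$. By induction, $\|X_{l+j}-Z_{l+j}\|\le z_j$. Thus $X_{l+n}=Z_{l+n}$, which is the same function of the shifted noises $\xi_k+v_k/\tau$ as $X'_{l+n}$ is of the noises $\xi_k$.

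Each $v_k$ is determined by the earlier shifted noises. An adaptive composition of $\gamma_j$-GDP steps is $(\sum_j\gamma_j^2)^{1/2}$-GDP (Dong et al., 2022). The two noise sequences therefore satisfy GDP with parameter $(\sum_ja_j^2)^{1/2}/\tau=\gamma$. The claim follows by post-processing. ∎

In particular, the laws of $X_{l+n}$ and $X'_{l+n}$ are within $\gamma/\sqrt{2\pi}$ in total variation.

### A.3 Influence and Decoupling

Set $\kappa_0=\kappa_1=\kappa_2=1$ and $\kappa_j=32\cdot4^{-j}$ for $j\ge3$. Then
$$\sum_{j\ge0}\kappa_j<4,\qquad\sum_{j\ge0}\kappa_j(4/3)^j=\frac{53}9.\tag{5}$$

**Lemma A.3 (Influence of one block).** *Let $K\le J$. Let $G\in[0,1]$ be a function of $\theta_0,\dots,\theta_{(K-1)w}$, of $Y_J,\dots,Y_B$, and of randomness independent of the run. In case (a),*
$$|\mathbb E[GW_K]|\le\mu\,\kappa_{J-K}\,\psi(\mathbb EG).$$
*In case (b), the same holds with $1$ in place of $\kappa_{J-K}$.*

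*Proof.* The bound with constant $1$ follows from (3) and Lemma A.1. It remains to treat case (a) with $j=J-K\ge3$.

Condition on $\mathcal F_{K-1}$ and on the independent randomness, and let $x$ be the conditional mean of $G$. Change the weight by $u$ in block $K$ only. By the Markov property, this affects the mean of $G$ only through the law of $\theta_{(J-2)w}$.

Apply Lemma A.2 from time $(K-1)w$, with $e_k=ub_k$, $l=w$ and $n=(j-2)w$. By Cauchy–Schwarz, $z\le|u|\mu\tau\sqrt w$. By the inequality of arithmetic and geometric means, $S_n\ge S_w\ge wc^{w-1}\ge w/4$. Hence
$$\gamma\le2\cdot4^{2-j}|u|\mu=\kappa_j|u|\mu .$$

Differentiating at $u=0$ bounds the absolute conditional mean of $GW_K$ by $\mu\kappa_j\Phi'(\Phi^{-1}(x))$. For a standard normal $X$,
$$\Phi'(\Phi^{-1}(x))=\mathbb E\bigl[X\mathbf 1\{X>-\Phi^{-1}(x)\}\bigr]\le\psi(x)$$
by Lemma A.1. Averaging over the conditioning and using the concavity of $\psi$ finishes the proof. ∎

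Let $\alpha=e^{-6\Lambda}$. Set $g=1+\lceil6\Lambda/\log4\rceil$ in case (a) and $g=2$ in case (b). Since $\Lambda\ge\log4$, we have $g\le6\Lambda$ in both cases.

**Lemma A.4 (Dimension-free decoupling).** *Let $U$ be $\mathcal F_K$-measurable, and let $G\in[0,1]$ be a function of the $Y_J$ with $J>K+g$. Then*
$$|\mathrm{Cov}(U,G)|\le\alpha\,(\mathbb EU^2)^{1/2}.$$

*Proof.* Let $F(x)=\mathbb E[G\mid\theta_{Kw}=x]$. Since $\mathrm{Cov}(U,G)=\mathrm{Cov}(U,F(\theta_{Kw}))$, it suffices to show that $\mathrm{Var}\,F(\theta_{Kw})\le\alpha^2$. The variable $G$ depends only on iterates after time $Kw+n$, where $n=(g-1)w$.

In case (a), Lemma A.2 with $l=0$ shows that $F$ is Lipschitz with constant $c^n/(\tau\sqrt{2\pi S_n})$. Here $c^n\le\alpha$ and $S_n\ge\frac{15}{16}(1-c^2)^{-1}$. By contraction and Cauchy–Schwarz, $\theta_{Kw}$ is a $\tau(1-c^2)^{-1/2}$-Lipschitz function of $(\xi_0,\dots,\xi_{Kw-1})$. Thus $F(\theta_{Kw})$ is an $\alpha$-Lipschitz function of a standard Gaussian vector, and the Gaussian Poincaré inequality gives the claim.

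In case (b), start two chains at any time $k$ from arbitrary points $x,y$. Apply Lemma A.2 with $c=1$, $l=0$, starting points $\phi_k^t(x),\phi_k^t(y)$, and the first map replaced by the identity. Then $z\le\Gamma$, so after $\lceil\Gamma^2/\tau^2\rceil$ steps the laws are within $1/2$ in total variation. Such uniform bounds multiply over consecutive periods. The oscillation of $F$ is therefore at most $2^{-9\Lambda}\le\alpha$. ∎

## B Proof of Theorem 4.2

### B.1 Rectangles

Call an event a *rectangle* if, for some block $J^*$, it has the form
$$R=A^*\cap\bigcap_{|J-J^*|>g}A_J,\qquad A_J\in\sigma(Y_J),\quad A^*\in\sigma(Y_J:|J-J^*|\le g).$$

**Proposition B.1.** *If $R$ is a rectangle and $P_t(R)\ge e^{-5\Lambda}$, then*
$$\Bigl|\frac d{dt}\log P_t(R)\Bigr|\le400\,\mu\,\Lambda^{3/2}.$$

The proof separates stretches of the run by gaps, as is classical for extremes of dependent sequences (Leadbetter, 1974). A few stretches are strongly constrained by $R$, and we pay for them by composition. Elsewhere, we charge each block to the last nearby violation of a constraint.

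*Proof.* Write $P=P_t(R)$. Since $B\le e^\Lambda/4$, we have $B\alpha\le P/4$.

**Segments.** Partition the blocks into consecutive segments $I_1,\dots,I_n$. One of them, $I_{a^*}$, consists of the blocks with $|J-J^*|\le g$. The others have $g$ blocks, except that the first and the last may be shorter. Every segment has at most $2g+1\le13\Lambda$ blocks, and every segment other than the first and the last has at least $g$.

Write $R=\bigcap_aR_a$, where $R_a$ collects the constraints on $I_a$. Let $R_{<a}$ and $R_{>a}$ be the intersections over the earlier and the later segments. Define
$$f_a=P_t(R_a^c\mid R_{<a}),\qquad r_a=P_t(R_a^c\mid R_{>a}).$$
Since $\prod_a(1-f_a)=\prod_a(1-r_a)=P$,
$$\sum_af_a\le5\Lambda,\qquad\sum_ar_a\le5\Lambda.\tag{6}$$

Call $a$ *regular* if
$$a\le n-3,\qquad a^*\notin\{a,a+1\},\qquad f_a+f_{a+1}+r_{a+2}\le\tfrac12 .$$

**Irregular segments.** By (6), at most $5+30\Lambda\le34\Lambda$ segments are irregular. Their union $H$ has at most $442\Lambda^2$ blocks. By (3) and Lemma A.1,
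$$|\mathbb E[\mathbf 1_RW_H]|\le P\sqrt{2\cdot442\Lambda^2\mu^2\cdot5\Lambda}\le67\,\mu\Lambda^{3/2}P.\tag{7}$$

**Violations near a regular segment.** Fix a regular $a$, and let $\bar J$ be the last block of $I_{a+1}$. For $J\in I_a\cup I_{a+1}$, define
$$L_J=A_J^c\cap\bigcap_{J<J'\le\bar J}A_{J'},\qquad p_{a,J}=P_t(R_{<a}\cap L_J\cap R_{>a+1}).$$
The events $L_J$ partition $(R_a\cap R_{a+1})^c$ according to the last violated constraint.

Put $\pi_a=P_t(R_{<a})P_t(R_{>a+2})$. Dropping the constraint $R_{a+2}$ and applying Lemma A.4 across $I_{a+2}$ gives
$$\sum_Jp_{a,J}\le P_t\bigl(R_{<a}\cap(R_a\cap R_{a+1})^c\cap R_{>a+2}\bigr)\le(f_a+f_{a+1})\pi_a+\alpha .$$
To bound $\pi_a$, apply Lemma A.4 once across $I_{a+2}$ and once across $I_{a+1}$:
$$
\begin{aligned}
P&\ge P_t(R_{<a+2}\cap R_{>a+2})-P_t(R_{<a}\cap R_{a+2}^c\cap R_{>a+2})\\
&\ge(1-f_a-f_{a+1})\pi_a-r_{a+2}\pi_a-2\alpha\ \ge\ \pi_a/2-2\alpha .
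\end{aligned}
$$
Combining the two displays and using $f_a+f_{a+1}\le1/2$,
$$\sum_Jp_{a,J}\le2(f_a+f_{a+1})P+3\alpha.\tag{8}$$

**Influence of a regular segment.** For $K\in I_a$, let $U_K$ be the indicator of $R_{<a}\cap\bigcap_{J\in I_a,\,J<K}A_J$. It is $\mathcal F_{K-1}$-measurable, and
$$\mathbf 1_R=U_K\mathbf 1_{R_{>a+1}}-\sum_{J=K}^{\bar J}U_K\mathbf 1_{L_J}\mathbf 1_{R_{>a+1}}.$$

Multiply by $W_K$ and take expectations. The variable $U_KW_K$ is $\mathcal F_K$-measurable, has mean zero, and has second moment at most $\mu^2$. By Lemma A.4 across $I_{a+1}$, the first term contributes at most $\mu\alpha$ in absolute value. The term indexed by $J$ satisfies the hypothesis of Lemma A.3 and has mean at most $p_{a,J}$.

For fixed $J$, the constants in Lemma A.3 sum over $K\in I_a$, $K\le J$, to at most $4$. This follows from (5) in case (a) and from $|I_a|\le2$ in case (b). Hence
$$\sum_{K\in I_a}|\mathbb E[\mathbf 1_RW_K]|\le|I_a|\mu\alpha+4\mu\sum_J\psi(p_{a,J}).$$

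**Summation.** Considering $x\ge\alpha$ and $x<\alpha$ separately gives
$$\psi(x)\le(x+\alpha)\sqrt{2\log(e/\alpha)}\le(x+\alpha)\sqrt{14\Lambda}.$$
There are at most $2B$ pairs $(a,J)$. By (6) and (8), all regular segments together contribute at most
$$B\mu\alpha+4\mu\sqrt{14\Lambda}\,(20\Lambda P+5B\alpha)\le\mu P\Bigl(\tfrac14+84\sqrt{14}\,\Lambda^{3/2}\Bigr)\le315\,\mu\Lambda^{3/2}P.$$
Adding (7) and using (4) proves the proposition. ∎

### B.2 From Rectangles to the Selected Checkpoint

The hypotheses are symmetric in the two datasets. It therefore suffices to prove, for measurable $S$, that
$$P_1(\mathrm{Sel}_h\in S)\le e^\varepsilon P_0(\mathrm{Sel}_h\in S)+\delta .$$

**Removing ties.** Replace $h(C_k)$ by $T\lfloor m\arctan h(C_k)\rfloor-k$. On each path, this selects the same checkpoint as $h$ for all large $m$. By dominated convergence, we may assume that checkpoints at different times never have the same score. Write $h_J=h(Y_J)$.

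**Cells.** Let $\nu$ be the average of the laws of $h_1,\dots,h_B$ under $P_1$, and let $M=\lceil e^{2\Lambda}\rceil$. Cut the real line at the quantiles of $\nu$ of orders $1/M,\dots,(M-1)/M$. This gives at most $2M$ *cells*: the cut points themselves, and at most $M$ open intervals, each of $\nu$-mass at most $1/M$.

Let $\mathcal B$ be the event that $h_J$ and $h_{J'}$ share a cell for some $|J-J'|>g$. Such a cell must be an open interval. By Lemma A.4 and $B\le\delta e^\Lambda/2$,
$$P_1(\mathcal B)\le\frac{B^2}2\sum_{\text{open cells }E}\bigl(\nu(E)^2+\alpha\bigr)\le\frac{B^2}2\Bigl(\frac1M+M\alpha\Bigr)\le B^2e^{-2\Lambda}\le\frac\delta2 .$$

**Decomposition.** For a block $J^*$ and a cell $E$, let $R(J^*,E)$ be the event that

- $Y_{J^*}\in S$, $h_{J^*}\in E$, and $h_{J^*}>h_J$ whenever $0<|J-J^*|\le g$;
- $h_J$ lies in a cell below $E$ whenever $|J-J^*|>g$.

These events are disjoint rectangles. They are contained in $\{\mathrm{Sel}_h\in S\}$, and they cover it outside $\mathcal B$. Their number is at most $2MB\le2\delta e^{3\Lambda}$. Those with $P_1(R)<e^{-4\Lambda}$ therefore have total $P_1$-probability at most $2\delta e^{-\Lambda}\le\delta/2$.

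For each remaining rectangle, $\log P_1(R)\ge-4\Lambda$. By Proposition B.1, $\log P_t(R)$ has slope at most $\varepsilon\le\Lambda$ in absolute value as long as it is at least $-5\Lambda$. It therefore stays at least $-5\Lambda$ on $[0,1]$, and $P_1(R)\le e^\varepsilon P_0(R)$. Summing over these rectangles and adding the two errors $\delta/2$ proves Theorem 4.2. ∎

## C Proof of Theorem 4.3

Let $O$ be the output. Fix a measurable $S$, and let $P=P(t)$ be the probability that $O\in S$ under weight $t$. The laws $P_t$ are equivalent, so we may assume that $P(t)>0$ for all $t$. By convention, every checkpoint beats $\bot$.

**Telescoping.** For $K\le J\le B+1$, let $O_{K,J}$ be the output obtained after erasing the marks of blocks $K,\dots,J-1$. Then $O_{K,K}=O$. The variable $O_{K,B+1}$ depends only on the marks and on $\mathcal F_{K-1}$, so
$$\mathbb E[\mathbf 1\{O_{K,B+1}\in S\}W_K]=0 .$$

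For $J\le B$, the outputs $O_{K,J}$ and $O_{K,J+1}$ differ only on the event $E_{K,J}$ that block $J$ is marked and $Y_J$ beats $O_{K,J+1}$. Put
$$G^+_{K,J}=\mathbf 1_{E_{K,J}}\mathbf 1\{Y_J\in S\},\qquad G^-_{K,J}=\mathbf 1_{E_{K,J}}\mathbf 1\{O_{K,J+1}\in S\}.$$
Then
$$\mathbf 1\{O\in S\}=\mathbf 1\{O_{K,B+1}\in S\}+\sum_{J=K}^B\bigl(G^+_{K,J}-G^-_{K,J}\bigr).$$
Lemma A.3 applies to each $G^\pm_{K,J}$, so (4) yields

$$|P'(t)|\le\mu\sum_{K\le J}\kappa_{J-K}\bigl(\psi(\mathbb EG^+_{K,J})+\psi(\mathbb EG^-_{K,J})\bigr).\tag{9}$$

**Comparison with the true output.** Define
$$x_J=\Pr(O=Y_J,\ O\in S),\qquad y_J=\tfrac12\,\mathbb E\bigl[p\,\mathbf 1\{Y_J\text{ beats }O,\ O\in S\}\bigr],$$
and let $j=J-K$.

The variable $G^+_{K,J}$ does not depend on the marks of blocks $K,\dots,J-1$. When these blocks are unmarked, it equals $\mathbf 1\{O=Y_J,\ O\in S\}$. Given $p$, they are unmarked with probability $(1-p)^j\ge(3/4)^j$. Hence
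$$\mathbb EG^+_{K,J}\le(4/3)^jx_J .$$

Similarly, $G^-_{K,J}$ is the indicator that $J$ is marked, times a factor that does not depend on the marks of $K,\dots,J$. When these $j+1$ blocks are unmarked, that factor equals $\mathbf 1\{Y_J\text{ beats }O,\ O\in S\}$. Hence
$$\mathbb EG^-_{K,J}\le(4/3)^{j+1}\cdot2y_J=\tfrac83(4/3)^jy_J .$$

Clearly $\sum_Jx_J\le P$. To bound $\sum_Jy_J$, let $n$ be the number of blocks whose best checkpoint beats $O$. Given the path and $O$, the density of $p$ on $[0,1/4]$ is proportional to $p(1-p)^n$ if $O\ne\bot$, and to $(1-p)^n$ otherwise. These are Beta laws truncated from above, so the conditional mean of $p$ is at most $2/(n+3)$ and $1/(n+2)$ respectively. It follows that
$$\sum_Jy_J=\tfrac12\,\mathbb E[pn\,\mathbf 1\{O\in S\}]\le P .$$

**Integration.** If $x,z\in[0,1]$ and $z\le ax$ with $a\ge1$, then $\psi(z)\le a\psi(z/a)\le a\psi(x)$. By Jensen's inequality, both $\sum_J\psi(x_J)$ and $\sum_J\psi(y_J)$ are at most $B\psi(P/B)$. Substituting in (9) and using (5),
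$$|P'(t)|\le\mu\cdot\frac{53}9\cdot\frac{11}3\,P\sqrt{2\log(eB/P)}\le22\,\mu\,P\sqrt{2\log(eB/P)}.$$

Thus $v(t)=\sqrt{2\log(eB/P(t))}$ is $22\mu$-Lipschitz. If $P(1)\le\delta$, there is nothing to prove. Otherwise $v(1)\le\sqrt{2\log(eB/\delta)}$, and
$$\log\frac{P(1)}{P(0)}=\frac{v(0)^2-v(1)^2}2\le22\mu\,v(1)+242\mu^2\le\varepsilon .$$
Exchanging $0$ and $1$ gives the other inequality. ∎

## D Proofs of the Corollaries

**Corollary 4.4.** We follow the virtual-mechanism argument of Benarroch et al. (2026). To keep the virtual run contractive, we build it from a Lipschitz extension of the loss, a device used in private optimization by Bassily et al. (2014).

Let $\ell_i^*$ be the convex conjugate of $\ell_i$, and define
$$\tilde\ell_k(\theta)=\max_{\|y\|\le s_k/\eta}\ \langle y,\theta\rangle-\ell_i^*(y).$$
Since $\delta_{\rm s}<1$, the ball contains some gradient of $\ell_i$, so the maximum is finite. The function $\ell_i^*$ is $1/\beta$-strongly convex. Hence $\tilde\ell_k$ is convex and $\beta$-smooth, and its gradient is the unique maximizer. This gradient has norm at most $s_k/\eta$, and it equals $\nabla\ell_i(\theta)$ whenever $\eta\|\nabla\ell_i(\theta)\|\le s_k$.

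The virtual run uses $f_{D^{-i}}+\tilde\ell_k$ at step $k$. Together with the run on $D^{-i}$, it satisfies Assumption 4.1(a) with the uniform bounds $s_k$, so the theorems apply to this pair. Driven by the same noise, it coincides with the true run on $D$ with probability at least $1-\delta_{\rm s}$. Passing to the true run adds $\delta_{\rm s}$ to one privacy inequality and $e^\varepsilon\delta_{\rm s}$ to the other. ∎

**Corollary 4.5.** Given the earlier releases, each phase has the form (1) with a common starting point. It is therefore $(\varepsilon,\delta)$-private by Theorem 4.2. The advanced composition theorem (Dwork and Roth, 2014, Theorem 3.20) gives, for $m$ such adaptively chosen steps, the parameters
$$\varepsilon\sqrt{2m\log(1/\delta)}+m\varepsilon(e^\varepsilon-1)\qquad\text{and}\qquad(m+1)\delta .$$
Finally, $e^\varepsilon-1\le2\varepsilon$ for $\varepsilon\le1$. ∎

## E Proof of Proposition 5.1

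All asymptotic statements refer to $B\to\infty$ and are uniform in $w$ and in $\mu\le1$.

**Reduction to independent Gaussians.** Let $n=\lfloor\sqrt B\rfloor$ and $l=\lceil5\log B\rceil w$, so that $nl<T$ for large $B$. For $c=4^{-1/w}$, set $Z_j=\theta_{jl}\sqrt{1-c^2}/\tau$ and $\rho=c^l\le B^{-6}$. Then $Z_0=0$ and
$$Z_j=\rho Z_{j-1}+(1-\rho)m+\sqrt{1-\rho^2}\,\zeta_j,$$
with independent standard normal $\zeta_j$. On $D^{-i}$ we have $m=0$. On $D$,
$$m^2=\frac{s^2}{\tau^2}\,\frac{1+c}{1-c}=\frac{\mu^2}w\coth\frac{\log2}w .$$
Since $1/x\le\coth x\le1+1/x$, this gives $\mu\le m\le2\mu$.

By the chain rule, the Kullback–Leibler divergence of the law of $(Z_1,\dots,Z_n)$ from $\mathcal N(m,1)^{\otimes n}$ is $O(n\rho^2)$. By Pinsker's inequality, the two laws are within $O(B^{-5})$ in total variation.

For $c=0$, let $Z_j$ be the sum of the $w$ latest iterates at time $jl$, divided by $\tau\sqrt w$. These variables are exactly independent $\mathcal N(m,1)$, with $m=0$ on $D^{-i}$ and $m=\mu$ on $D$. Part (iii) thus follows from the proofs of (i) and (ii).

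**Part (i).** Choose $u$ such that $\Phi(u)^n=B^{-1/2}$, so that $u\sim\sqrt{\log B}$. Stop at the first time $jl$, $1\le j\le n$, at which $Z_j>u$. Let $E$ be the event that no alarm occurs, which can be read from the output.

The function $\Phi'/\Phi$ is decreasing, and $\Phi'(u)\ge u(1-\Phi(u))$. Hence, for $m\ge\mu$,
$$\log\frac{\Phi(u)}{\Phi(u-m)}\ge\mu\frac{\Phi'(u)}{\Phi(u)}\ge\mu u\,\frac{1-\Phi(u)}{\Phi(u)}\ge\mu u\log\frac1{\Phi(u)}.$$
Multiplied by $n$, the right side equals $\frac12\mu u\log B$. For large $B$, this is at least $x:=\frac13\mu(\log B)^{3/2}$, and $B^{-1/4}\le x\le\frac13\log B$. Therefore
$$P_0(E)\ge B^{-1/2}-O(B^{-5}),\qquad P_1(E)\le B^{-1/2}e^{-x}+O(B^{-5}).$$
The inequality $P_0(E)\le e^\varepsilon P_1(E)+1/B$ then forces $\varepsilon\ge x-O(B^{-1/2})\ge3x/4$.

**Part (ii).** Give the checkpoint at time $jl$ the score $Z_j$ for $1\le j\le n$, and give all others the score $-\infty$. Choose $u$ such that $1-\Phi(u)=1/n$, so that again $u\sim\sqrt{\log B}$. Let $E$ be the event that no checkpoint of score above $u$ is released.

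The times $jl$ lie in distinct blocks. In the independent model, $E$ therefore has probability $\mathbb E(1-pq)^n$, where $q=1-\Phi(u-m)$.

For $m=0$, this probability is at least $1-\mathbb Ep=7/8$. For $m\ge\mu$, comparing normal densities on $[u,\infty)$ gives $nq\ge e^{\mu u-\mu^2/2}$. The probability is then at most
$$\mathbb Ee^{-npq}\le\frac4{nq}\le4e^{1/2-\mu u}.$$

The errors $O(B^{-5})$ are negligible relative to both bounds. With $\delta\le1/4$, we obtain $e^\varepsilon\ge e^{\mu u}/11$ for large $B$, and hence $\varepsilon\ge\frac12\mu\sqrt{\log B}-3$. ∎
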